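# Two-sided Matrix Regression with Few Observations Is NP-hard for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one observation, the non-convex least squares problem of two-sided matrix regression is solved by singular value decompositions. We ask what remains of this for $T$ observations $Y_t=A^*X_tB^*+E_t$ of size $m\times m$ with Gaussian designs. The optimal prediction error $\sigma^2m^2$ is attained in polynomial time for $T=1$ and for $T\ge Cm$. For $2\le T\le m^{1-\varepsilon}$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns coefficients whose error is bounded, uniformly in $A^*$ and $B^*$, by $\sigma^2$ times a fixed power of $m$. Under the randomized exponential time hypothesis, this extends to $T=o(m/\log m)$. Least squares remains optimal up to a logarithm for all $T$. The main tool is a reduction showing that a Gaussian design is as hard as the worst design of size proportional to $m/T$.

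## 1 Introduction

When features and responses are both matrices, it is natural to regress on the rows and on the columns at the same time. The resulting least squares criterion is not convex. Bettache and Butucea [3] showed that for a single observation it nevertheless has an explicit minimizer, and that the prediction bound requires no condition on the coefficients. For repeated observations, they point out that the alternating procedures of [8] have no such guarantee. We ask for which numbers of observations a fast procedure with an unconditional bound can exist.

**Model.** We observe
$$Y_t=A^*X_tB^*+E_t,\qquad t\in[T],$$
where all matrices are real and of size $m\times m$, and the noise has independent $\mathcal N(0,\sigma^2)$ entries. We write $X=(X_t)_t$ and $AXB=(AX_tB)_t$. A *predictor* returns a pair $(\hat A,\hat B)$, and its error is $\|\hat AX\hat B-A^*XB^*\|_F^2$, summed over $t$. A *Gaussian design* has independent $\mathcal N(0,1)$ entries. As in [3], the design is held fixed once drawn, and bounds must be uniform in $A^*,B^*$.

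The asymptotic theory in [8] lets $T$ grow while the dimensions stay fixed. The estimator of [9] starts from unstructured least squares, which needs $T\ge m^2$. Explicit estimators under identifiability constraints are studied in [2].

The closest lower bound we know is that of Zhang, Wainwright and Jordan [19] for sparse regression. Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, they construct ill-conditioned designs on which polynomial-time sparse estimators miss the minimax prediction rate. The NP-hardness of rank-one approximation with missing data [11] can be read as a result on two-sided regression with scalar responses, again with a design chosen by the reduction. Here the reduction has no control over the design.

Our problem also amounts to finding a point near $Y$ in the closure of the orbit of $X$ under left and right multiplication. For the determinant-one version of this action, whether two orbit closures meet can be decided in polynomial time [1]. Distances between orbits are NP-hard to approximate for worst-case torus actions [5], where the extension beyond tori is raised as a challenge. Our result concerns the distance from a point to a *random* orbit.

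**Contributions.** For Gaussian designs we obtain the following picture.

| Observations | Error attainable in polynomial time |
|---|---|
| $T=1$ | $C\sigma^2m^2$, by [3] |
| $2\le T\le m^{1-\varepsilon}$ | no bound $\sigma^2m^c$, unless $\mathrm{NP}=\mathrm{RP}$ |
| $T\ge Cm$ | $C\sigma^2m^2$ |

Section 2 gives the upper bounds, which use standard methods. Section 3 states the lower bound and the transfer theorem behind it, which embeds an arbitrary instance in a Gaussian design. Proofs are collected in Sections 4 and 5.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tuple. The singular values $\sigma_j(M)$ are in decreasing order, $[M]_1$ is a best rank-one approximation, and $M^\dagger$ is the pseudo-inverse. The constant $C$ and the constants in $O(\cdot)$ are absolute. We assume $m$ is large. "With high probability" means with probability tending to one as $m\to\infty$, uniformly in the other parameters.

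## 2 Attainable prediction bounds

A predictor has *rate $\psi$ at level $K$* on the design $X$ if its error is at most $\sigma^2\psi$ with probability at least $1/2$, for all $A^*,B^*$ such that $\|A^*XB^*\|_F\le m^K\sigma$.

Algorithms may be randomized and may depend on $K$. They read the entries of $X$ and $Y/\sigma$ to any requested precision, at unit cost per bit, and return rational matrices.

### 2.1 Least squares

**Proposition 2.1.** *For any design, let $\|Y-\hat AX\hat B\|_F^2$ be within $\sigma^2$ of its infimum. Then the error is at most $C\sigma^2m^2\log(mT)$ with probability at least $1-2e^{-m^2}$.*

For Gaussian designs the order $\sigma^2m^2$ cannot be improved, since fixing $B^*=I$ leaves a linear model of dimension $m^2$.

### 2.2 Prediction from many observations

Cut $\Theta\in\mathbb R^{m^2\times m^2}$ into $m\times m$ blocks $\Theta_{ij}$, and set $\mathcal X(\Theta)=(\langle X_t,\Theta_{ij}\rangle)_{t,i,j}$. The matrices of rank at most one are those with $\Theta_{ij}=a_ib_j^\top$. For these, $\mathcal X(\Theta)=AXB$, where $A$ has rows $a_i^\top$ and $B$ has columns $b_j$. Thus each iterate of the singular value projection method [13],
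$$\Theta^0=0,\qquad \Theta^{h+1}=\big[\Theta^h+T^{-1}\mathcal X^*(Y-\mathcal X\Theta^h)\big]_1,$$
defines a predictor.

**Proposition 2.2.** *Let $T\ge Cm$. With high probability over a Gaussian design, the iterate with $h=\lceil K\log_2m\rceil$ has rate $Cm^2$ at level $K$.*

## 3 Hardness for few observations

### 3.1 Lower bound for polynomial-time predictors

Let $T=T(m)\ge2$ be computable in time polynomial in $m$.

**Theorem 3.1.** *For every $c>0$ there is $K>0$ with the following property. Suppose that, for all large $m$, a polynomial-time predictor has rate $m^c$ at level $K$ on a set of Gaussian designs of probability at least $1/2$.*

1. *If $T\le m^{1-\varepsilon}$ for some $\varepsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.*
2. *If $T=o(m/\log m)$, then 3-SAT with $\ell$ clauses has a randomized algorithm running in time $2^{o(\ell)}$.*

By the sparsification lemma [12], the second conclusion contradicts the randomized exponential time hypothesis. Under that hypothesis, Proposition 2.2 and Theorem 3.1 locate the return of tractability up to a logarithmic factor. The theorem also excludes approximating the least squares criterion within any polynomial factor, because such a fit would have a polynomial rate.

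**Remark (Scope).** The lower bound concerns procedures that return coefficients, as those of [3] do. The data $Y$ estimate the signal with error of order $\sigma^2Tm^2$, but they are not of the form $\hat AX\hat B$. The unfavourable coefficients depend on the realized design, and we claim nothing about coefficients chosen independently of it. The signal-to-noise ratio is polynomial in $m$, with an exponent that we have not tried to reduce.

### 3.2 From arbitrary to Gaussian designs

Let $T\ge3$, $(T+1)k\le10^{-5}m$, and let $R\ge m$ be an integer. Consider rational $T$-tuples $X',Y'$ of $k\times k$ matrices with Frobenius norms at most $R$. Assume that
$$Y'_T=0,\qquad \sum_t\|Y'_tx\|\ge m^3\|x\|,\qquad \sum_t\|Y_t'^\top x\|\ge m^3\|x\|\quad\text{for all }x.\tag{1}$$

**Theorem 3.2.** *From $X',Y'$ and a Gaussian design $X$, a randomized procedure constructs a tuple $\bar Y$ such that, with high probability, $\bar Y$ is computable to any precision in polynomial time, $\|\bar Y\|_F\le R^{C}$, and the following hold.*

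*(a) For all $k\times k$ matrices $M,N$ of norm at most $R$, there are $A,B$ with*
$$\|\bar Y-AXB\|_F\le\|Y'-MX'N\|_F+1/R.$$

*(b) If $\|\bar Y-AXB\|_F<1$ for some $A,B$, then $\|Y'-MX'N\|_F\le2$ for some $M,N$.*

**Remark.** Condition (1) can be arranged for any instance with $T-2$ observations, after doubling $k$ and replacing $R$ by a power of $R$. Pad the matrices with zeros, and append the observation $X'_{T-1}=Y'_{T-1}=m^3\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and a zero observation. Given a fit $(M,N)$, raise its singular values to at least $R^{-4}$, which changes the residual by $O(R^{-2})$. Then $\operatorname{diag}(M,N^{-1})$ and $\operatorname{diag}(N,M^{-1})$ fit the new observations exactly. Conversely, the top-left blocks of any new fit give a fit of the original instance.

The proof changes bases so that $X'$ appears as a block of $X$. It then hides the unwanted blocks by a diagonal rescaling, as is done for tensor degenerations [17]. The difficulty lies in (b): arbitrary, possibly very ill-conditioned, matrices $A,B$ must be forced to use the planted block.

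### 3.3 Encoding a formula

Let $\varphi$ have $\ell$ clauses of three literals each. By adding a trivial clause, we may assume that some variable occurs with both signs. Let $n>6\ell$, and let $L\ge n^2$ be an integer larger than an absolute constant. Put $d_i=iL^{-3}$ and $D=\operatorname{diag}(d_1,\dots,d_n)$. For $u,v\in\mathbb R^n$, define the pair
$$P(u,v)=\left(\begin{pmatrix}I_n&0\\0&0\end{pmatrix},\begin{pmatrix}-D&v\\u^\top&0\end{pmatrix}\right).$$
A pair $X'$ of matrices of order $n+1$ is *admissible* if it is of one of two types:

(i) $X'=P(L^{-2}\mathbf 1,L^{-2}\mathbf 1)$;

(ii) $X'_1,X'_2$ are invertible, and $X_2'^{-1}X'_1$ has $n+1$ distinct complex eigenvalues of modulus at most $L$.

**Proposition 3.3.** *One can compute in polynomial time a rational pair $Y'$ with $\|Y'\|_F\le L^{11}$, for which both sums in (1) are at least $L\|x\|/3$, and such that the following hold for every admissible $X'$.*

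*(a) If $\varphi$ is satisfiable, then $\|Y'-MX'N\|_F\le5\sqrt n/L$ for some $M,N$. For type (i), one can take $\|M\|,\|N\|\le L^7$.*

*(b) If $\|Y'-MX'N\|_F\le2$ for some $M,N$, then $\varphi$ is satisfiable.*

The proof uses the classical partial-fraction construction of a bordered diagonal matrix with prescribed spectrum, see [4].

## 4 Proofs

**Basic facts.**

- (F1) The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [18]. If $a=b$, the least one is below $s/\sqrt a$ with probability at most $Cs$ [10].
- (F2) For $\delta\le1$, a subset of the unit ball of a $\nu$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^\nu$.
- (F3) For $x<1$, $\mathbb P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$.
- (F4) A nonzero polynomial $p$ of degree $\nu$ in independent standard Gaussians satisfies $\mathbb P(|p|\le\alpha(\mathbb Ep^2)^{1/2})\le C\nu\alpha^{1/\nu}$ [7].
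- (F5) A family of $q\ge\nu$ polynomials of degree at most two in $\nu\ge 2$ real variables has at most $(100q/\nu)^\nu$ sign patterns [15, Theorem 6.2.1].
- (F6) If $T\ge Cm$, then with high probability $\big|T^{-1}\sum_t\langle X_t,M\rangle^2-\|M\|_F^2\big|\le\|M\|_F^2/4$ for all $M$ of rank at most three [6].

### 4.1 Proof of Proposition 2.1

The differences $AXB-A'XB'$ form a cone. Let $\mathcal D$ be its set of unit vectors. The entries of a difference are quadratic in $4m^2$ variables. Apply (F5) to these entries minus $j/(mT)$, for integers $|j|\le mT$. There are at most $\exp(Cm^2\log(mT))$ sign patterns, and two elements of $\mathcal D$ with the same pattern are within distance $T^{-1/2}$.

Take a union bound over one representative of each pattern, and use $\|E\|_F\le3\sigma m\sqrt T$. With the stated probability,
$$\sup_{\Delta\in\mathcal D}\langle E,\Delta\rangle\le C\sigma m\sqrt{\log(mT)}.$$
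The difference $\Delta=\hat AX\hat B-A^*XB^*$ satisfies $\|\Delta\|_F^2\le2\langle E,\Delta\rangle+\sigma^2$, and the result follows. ∎

### 4.2 Proof of Proposition 2.2

Every block of a matrix of rank at most three has rank at most three. Summing (F6) over the blocks gives
$$\big|T^{-1}\|\mathcal X\Theta\|_F^2-\|\Theta\|_F^2\big|\le\|\Theta\|_F^2/4\qquad\text{if }\operatorname{rank}\Theta\le3.\tag{2}$$
Let $\Theta^*$ correspond to $(A^*,B^*)$, and let $\Delta_h=\Theta^h-\Theta^*$. The best approximation property gives
$$\|\Delta_{h+1}\|_F^2\le2\big\langle\Delta_{h+1},(I-T^{-1}\mathcal X^*\mathcal X)\Delta_h+T^{-1}\mathcal X^*E\big\rangle.$$
Applying (2) on the span of $\Theta^h,\Theta^{h+1},\Theta^*$, we get
$$\|\Delta_{h+1}\|_F\le\tfrac12\|\Delta_h\|_F+2\sqrt2\,T^{-1}\|\mathcal X^*E\|.$$
For unit vectors $a,b$, the Gaussian variable $a^\top(\mathcal X^*E)b$ has variance at most $5T\sigma^2/4$. By (F2), $\|\mathcal X^*E\|\le C\sigma m\sqrt T$ with high probability. Iterating and using (2) again,
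$$\|\mathcal X\Delta_h\|_F\le C2^{-h}\|A^*XB^*\|_F+C\sigma m.$$
Rounding errors enter the recursion additively, so polynomial precision suffices. ∎

### 4.3 Proof of Theorem 3.1

We may take $c$ to be an integer. Given $\varphi$, choose the least $m$ such that $(T+1)(6\ell+2)\le10^{-5}m$. It is polynomial in $\ell$ in the first case and $2^{o(\ell)}$ in the second. Set $L=m^{c+3}$ and draw a Gaussian design $X$, generating its digits as they are needed.

If $T=2$, apply Proposition 3.3 with $n=m-1$ and set $\bar Y=Y'$. By (F1), $X$ is admissible of type (ii) with high probability.

If $T\ge3$, apply Proposition 3.3 with $n=6\ell+1$ and $X'$ of type (i). Append $T-2$ zero matrices to $X'$ and $Y'$. Condition (1) holds, and Theorem 3.2 with $R=L^{11}$ provides $\bar Y$.

In both cases, with high probability, $\|\bar Y\|_F\le L^C$ and:

- if $\varphi$ is satisfiable, some $A^*XB^*$ lies within $6\sqrt m/L$ of $\bar Y$;
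- otherwise, every $AXB$ lies at distance at least $1$ from $\bar Y$.

Set $\sigma=m^{-c}/4$ and run the predictor on $\bar Y+E$, with fresh noise $E$ of level $\sigma$. Compute $\|\bar Y-\hat AX\hat B\|_F$ to within $1/8$, and accept if the result is below $3/4$. Reject if a computation exceeds its polynomial time bound.

An unsatisfiable formula is accepted with probability $o(1)$. For a satisfiable one, we have $\|A^*XB^*\|_F\le m^K\sigma$ with $K$ depending only on $c$. Given $X$ and $\bar Y$, the laws of $\bar Y+E$ and $A^*XB^*+E$ are at total variation distance at most $3\sqrt m/(L\sigma)=o(1)$. Hence, with probability at least $1/4-o(1)$, the output is within $m^{c/2}\sigma\le1/4$ of $A^*XB^*$, and we accept.

Repeating the test decides 3-SAT with bounded error in time polynomial in $m$. Finally, $\mathrm{NP}\subset\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$ [14]. ∎

### 4.4 Proof of Theorem 3.2

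**Planting the design.** Put $r=m-(T+1)k$. We split rows and columns into three blocks of sizes $r$, $k$ and $Tk$.

Let $\mathbb X\in\mathbb R^{Tk\times m}$ stack the first $k$ rows of all the $X_t$, and let $\mathbb X'\in\mathbb R^{Tk\times k}$ stack the $X'_t$. By (F1), with high probability,
$$\max_t\|X_t\|\le3\sqrt m,\qquad\|X_T^{-1}\|\le m,\qquad\|\mathbb X^\dagger\|\le1.\tag{3}$$
Choose an orthonormal basis $(V_0,V_1)$ of $\ker\mathbb X$, with $k$ and $r$ columns respectively. Take the QR factorization
$$\mathbb X^\dagger\mathbb X'+V_0=V_2S.$$
The singular values of $S$ lie in $[1,2R]$, and $V_2$ is orthogonal to $V_1$. Complete these to an orthogonal matrix $V=(V_1,V_2,V_3)$.

Next define an orthogonal matrix $U$. Its middle $k$ rows select the first $k$ coordinates. Its other rows are supported on the last $m-k$ coordinates, and the first $r$ of them annihilate the $Tk$ columns of the matrices $X_tV_2$. Then
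$$\tilde X_t:=UX_tV=\begin{pmatrix}Z_t&0&Z'_t\\0&X'_tS^{-1}&*\\Z''_t&*&*\end{pmatrix}.$$

All bases are obtained by Gram–Schmidt, completing the prescribed vectors with fresh Gaussian vectors. By (F1), the matrices being orthonormalized have condition number $R^{O(1)}$ with high probability. So $U,V,\tilde X$ are computable to any precision in polynomial time.

Apart from the fresh vectors, $V$ depends only on $\mathbb X$, and $U$ only on the $X_tV_2$. By rotation invariance, *the four corner blocks of the $\tilde X_t$ have independent standard Gaussian entries and are independent of the middle block rows and columns.*

Let $J\in\mathbb R^{r\times m}$ select the first block of coordinates, and let $J'\in\mathbb R^{(m-k)\times m}$ select the first and third blocks. With $Q_t=(Z_t,Z'_t)$, we have $J\tilde X_t=Q_tJ'$. The next lemma says that this relation is stably unique up to a scalar.

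**Lemma 4.1.** *There is an absolute integer $K_0$ such that, with high probability, for all $\Phi\in\mathbb R^{r\times m}$ and $\Psi\in\mathbb R^{(m-k)\times m}$,*
$$\min_{\lambda\in\mathbb R}\big(\|\Phi-\lambda J\|+\|\Psi-\lambda J'\|\big)\le m^{K_0}\max_{t\le3}\|\Phi\tilde X_t-Q_t\Psi\|.$$
*The same holds with $\tilde X_t^\top$ and $(Z_t^\top,Z_t''^\top)$ in place of $\tilde X_t$ and $Q_t$.*

We work on this event and on (3). Set $\Lambda=R^6$ and
$$\Omega=\operatorname{diag}\big(m^{K_0}\Lambda^{15}I_r,\ I_k,\ \Lambda^{-1}I_{Tk}\big),\qquad
\bar Y_t=\Omega\begin{pmatrix}Z_t&0&Z'_t\\0&Y'_t&0\\Z''_t&0&0\end{pmatrix}\Omega.$$
Since $\|X\|_F\le m^2$, we have $\|\bar Y\|_F\le R^C$.

**Proof of (a).** Take $A=\Omega\operatorname{diag}(I,M,I)U$ and $B=V\operatorname{diag}(I,SN,I)\Omega$. The first block row and column of $AX_tB$ agree with those of $\bar Y_t$, and its middle block is $MX'_tN$. The three remaining blocks have total Frobenius norm at most $2R^2\|X\|_F/\Lambda\le1/R$.

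**Proof of (b).** By a small perturbation, assume that $A$ and $B$ are invertible. Replace them by $\Omega^{-1}AU^\top$ and $V^\top B\Omega^{-1}$, and put $W_t=A\tilde X_tB$. Removing the weights shows that:

- the first block row and column of $W_t$ are each within $m^{-K_0}\Lambda^{-14}$ of those of $\tilde X_t$;
- the middle blocks satisfy $\sum_t\|W_{t,22}-Y'_t\|_F^2<1$;
- the rest of the middle block row, and of the middle block column, has norm at most $\Lambda$;
- $\|W_t\|\le2\Lambda^2$.

Apply Lemma 4.1 to the first block row of the identity $A\tilde X_t=W_tB^{-1}$. We obtain $\lambda$ such that
$$\|JA-\lambda J\|+\|J'B^{-1}-\lambda J'\|\le\Lambda^{-14}\|B^{-1}\|.\tag{4}$$

We next show that $\lambda$ is not too small. Let $A_2$ and $\Psi_2$ be the middle block rows of $A$ and $B^{-1}$. The middle block row of the same identity gives
$$\|A_2\tilde X_t-Y'_t\Psi_2\|\le b:=\|\Psi_2\|+\Lambda\|J'B^{-1}\|.$$
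Since $Y'_T=0$, (3) yields $\|A_2\|\le mb$. Then (1) gives
$$m^3\|\Psi_2\|\le\sum_t\|Y'_t\Psi_2\|\le T(3m^{3/2}+1)\,b\le m^3b/2.$$
Thus $\|\Psi_2\|\le\Lambda\|J'B^{-1}\|$, and so $\|B^{-1}\|\le2\Lambda\|J'B^{-1}\|$. With (4), this gives $\|B^{-1}\|\le3\Lambda|\lambda|$. In particular $\lambda\neq0$. Using $A=W_TB^{-1}\tilde X_T^{-1}$, we conclude that
$$\|A\|\le\Lambda^4|\lambda|,\qquad\|JA-\lambda J\|+\|J'B^{-1}-\lambda J'\|\le\Lambda^{-12}|\lambda|.\tag{5}$$
The transposed argument provides $\mu\ne0$ with
$$\|B\|\le\Lambda^4|\mu|,\qquad\|BJ^\top-\mu J^\top\|+\|A^{-1}J'^\top-\mu J'^\top\|\le\Lambda^{-12}|\mu|.\tag{6}$$

From $(JB^{-1})(BJ^\top)=I_r$ we get $|\lambda\mu|\le2$, hence $\|A\|\|B\|\le2\Lambda^8$. Let $B_2$ be the middle block column of $B$. We have $J'B^{-1}B_2=0$ and $A_2A^{-1}J'^\top=0$, so (5) and (6) imply
$$\|J'B_2\|\le\Lambda^{-12}\|B\|,\qquad\|A_2J'^\top\|\le\Lambda^{-12}\|A\|.$$
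Therefore $W_{t,22}=A_2\tilde X_tB_2$ differs from $A_{22}X'_tS^{-1}B_{22}$ by at most $12\sqrt m\,\Lambda^{-4}$ in operator norm. The Frobenius norm of the whole tuple of differences is at most $12m\Lambda^{-4}\le1$. Take $M=A_{22}$ and $N=S^{-1}B_{22}$. ∎

### 4.5 Proof of Lemma 4.1

Write $\mathcal L_t(\Phi,\Psi)=\Phi\tilde X_t-Q_t\Psi$. On (3), this operator has norm at most $5\sqrt m$ between Frobenius spaces. The argument uses only properties of $\tilde X$ that are preserved by transposition, so it suffices to prove the first assertion.

**Step 1: approximate solutions have many large singular values.** Apply Lemma 5.1 to $(Q_t)_{t\le3}$ and to $(X_t^\top)_{t\le3}$. Its conclusion is orthogonally invariant, so it also holds for $(\tilde X_t^\top)_{t\le3}$.

Let $\eta=\max_{t\le3}\|\mathcal L_t(\Phi,\Psi)\|$ and $j\le j_0:=\lfloor m/100\rfloor$. Write $\Psi W'=W\Sigma$ for the $j$ leading singular vectors and values of $\Psi$. The matrices
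$$\Phi\,(\tilde X_1W',\tilde X_2W',\tilde X_3W')\quad\text{and}\quad(Q_1W,Q_2W,Q_3W)(I_3\otimes\Sigma)$$
differ by at most $2\eta$. The factor multiplying $\Phi$ has norm at most $6\sqrt m$. This gives the first inequality below, and transposing $\mathcal L_t(\Phi,\Psi)$ gives the second:
$$\sigma_{\lceil3j/2\rceil}(\Phi)\ge\tfrac\gamma6\sigma_j(\Psi)-\eta,\qquad\sigma_{\lceil3j/2\rceil}(\Psi)\ge\tfrac\gamma6\sigma_j(\Phi)-\eta.$$
Start at $j=1$ with the matrix of larger norm and alternate these inequalities, capping the index at $j_0$. After $O(\log m)$ steps we obtain, for an absolute constant $a$,
$$\sigma_{j_0}(\Psi)\ge m^{-a}\|(\Phi,\Psi)\|_F-2\eta.\tag{7}$$

**Step 2: two observations leave few directions.** On pairs of $r\times r$ matrices, consider the operator
$$\mathcal T(\Phi_0,\Psi_0)=(\Phi_0Z_t-Z_t\Psi_0)_{t=1,2}.$$
If $Z_1=I$ and $Z_2$ is diagonal with distinct entries, its kernel has dimension $r$. Hence some minor $p$ of order $\nu=2r^2-r$ is a nonzero homogeneous polynomial of degree $\nu$ in $Z_1,Z_2$, with integer coefficients. Its Hermite expansion shows that $\mathbb Ep^2\ge1$. By (F4), $|p|\ge m^{-3\nu}$ with high probability.

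The $\nu$ largest singular values of $\mathcal T$ have product at least $|p|$, and each is at most $m$. So at most $4\cdot10^{-6}\nu$ of them are below $\theta:=m^{-10^6}$.

Pad $\Phi_0,\Psi_0$ with zeros to obtain $\Phi,\Psi$. Then $\mathcal T(\Phi_0,\Psi_0)$ consists of the first $r$ columns of $\mathcal L_1(\Phi,\Psi)$ and $\mathcal L_2(\Phi,\Psi)$. Thus $(\mathcal L_1,\mathcal L_2)$ is bounded below by $\theta$ on a subspace of codimension at most
$$2(m^2-r^2)+r+4\cdot10^{-6}\nu\le10^{-4}m^2.$$
Let $\mathcal K$ be the span of its right singular vectors with singular value below $\theta$, including the kernel. It depends only on $\tilde X_1,\tilde X_2$, and
$$\dim\mathcal K\le10^{-4}m^2,\qquad\operatorname{dist}(z,\mathcal K)\le\theta^{-1}\|(\mathcal L_1z,\mathcal L_2z)\|_F\quad\text{for all }z.$$

**Step 3: the third observation removes them.** Put $\tau=m^{-a}/2$ and $\delta=(\tau/m^2)^2$. Condition on all of $\tilde X$ except $Z_3$, and fix a $\delta$-net of the unit ball of $\mathcal K$. By (F2), it has at most $\delta^{-2\cdot10^{-4}m^2}$ points.

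Suppose that the preceding events hold and that a unit vector $z\perp(J,J')$ satisfies $\|(\mathcal L_tz)_{t\le3}\|_F\le\delta\theta$. Some net point $z'=(\Phi',\Psi')$ is within $2\delta$ of $z$, and so $\|\mathcal L_3z'\|_F\le m\delta$.

For every real $\lambda$, the vector $z-\lambda(J,J')$ has norm at least one and the same image as $z$. By (7),
$$\sigma_{j_0}(\Psi'-\lambda J')\ge m^{-a}-4\delta\ge\tau.$$
Let $\Phi'_0,\Psi'_0$ be the leading $r\times r$ blocks of $\Phi',\Psi'$, and let $j=\lceil m/500\rceil$. Passing to $\Psi'_0$ deletes at most $m-r$ rows and $m-r$ columns, and $4j\le j_0-2(m-r)$. Interlacing gives
$$\sigma_{4j}(\Psi'_0-\lambda I)\ge\tau\qquad\text{for all real }\lambda.\tag{8}$$

The first $r$ columns of $\mathcal L_3z'$ equal $\Phi'_0Z_3-Z_3\Psi'_0$ plus a matrix fixed by the conditioning. For each net point satisfying (8), Lemma 5.2 gives
$$\mathbb P(\|\mathcal L_3z'\|_F\le m\delta)\le(2m\delta/\tau)^{rj}\le\delta^{rj/2}\le\delta^{9\cdot10^{-4}m^2}.$$
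By a union bound, with high probability no such $z$ exists. Since $\delta\theta\ge m^{-C}$, the lemma follows by homogeneity. ∎

### 4.6 Proof of Proposition 3.3

**Construction.** Number the occurrences of literals from $1$ to $3\ell$. Occurrence $i$ has variable $x(i)$ and sign $s_i$, where $s_i=-1$ if it is negated and $s_i=1$ otherwise. Define two subspaces of $\mathbb R^n$, both supported on $[3\ell]$:

- $\mathcal U$ consists of the vectors whose sum over each clause is zero;
- $\mathcal V$ consists of the vectors $(s_i\zeta_{x(i)})_i$, with one real number $\zeta_x$ per variable.

Let $u^0$ and $v^0$ equal $1/3$ and $1/2$ respectively on $[3\ell]$, and vanish elsewhere. With $\Pi_{\mathcal V}$ the orthogonal projector on $\mathcal V$, set
$$\Gamma_{\mathcal V}=L^5(I-\Pi_{\mathcal V})+L^3\Pi_{\mathcal V},\qquad\Omega_{\mathcal V}=\operatorname{diag}(\Gamma_{\mathcal V},L^{-4}).$$
Define $\Gamma_{\mathcal U}$ and $\Omega_{\mathcal U}$ in the same way, and put
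$$Y'=\Omega_{\mathcal V}\,P(u^0,v^0)\,\Omega_{\mathcal U}.$$
Then $\|Y'\|_F\le L^{11}$.

For $x=(\bar x,x_0)$ and $y=\Gamma_{\mathcal U}\bar x$, we have $\|Y'_1x\|\ge L^3\|y\|\ge L^6\|\bar x\|$. Projecting the first $n$ coordinates of $Y'_2x$ on $\mathcal V^\perp$ gives
$$L|x_0|\operatorname{dist}(v^0,\mathcal V)\le\|Y'_2x\|+L^5\|Dy\|\le\|Y'_2x\|+\|Y'_1x\|.$$
Two opposite occurrences of a variable show that $\operatorname{dist}(v^0,\mathcal V)\ge1/2$. Hence $\|Y'_1x\|+\|Y'_2x\|\ge L\|x\|/3$. Any clause shows that $\operatorname{dist}(u^0,\mathcal U)\ge1/2$, which gives the transposed bound.

Below we write $H(z)=zH_1+H_2$ for a pair $H$, and set $f(z)=\det X'(z)$ and $g(z)=\prod_i(z-d_i)$.

**Proof of (a).** Fix a satisfying assignment. Let $u^*$ be the indicator of one true occurrence in each clause, and $v^*$ the indicator of all false occurrences. Then $u^*\in u^0+\mathcal U$, $v^*\in v^0+\mathcal V$, and $u_i^*v_i^*=0$ for all $i$.

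Let $u,v$ be within $L^{-2}$ of $u^*,v^*$ in each coordinate. Let $H$ be $P(u,v)$ with its two bottom-right entries replaced by numbers in $[-1,1]$. Then
$$\|Y'-\Omega_{\mathcal V}H\Omega_{\mathcal U}\|_F\le4\sqrt n/L+2L^{-8}\le5\sqrt n/L.$$
It remains to find such an $H$ of the form $M_0X'N_0$.

For type (i), take $M_0$ diagonal with entries $L^{2(v_i^*-u_i^*)}$, $i\in[n]$, followed by $1$, and take $N_0=M_0^{-1}$. This also gives the stated norm bounds.

For type (ii), expand
$$f(z)/g(z)=\alpha z+\beta+\sum_i\frac{\rho_i}{z-d_i},\qquad\alpha=\det X'_1\ne0.$$
For small $\kappa\ne0$, we can choose $u,v$ as above with $u_iv_i=-\kappa\rho_i$. With bottom-right entries $\kappa\alpha$ and $\kappa\beta$, the Schur complement formula gives $\det H(z)=\kappa f(z)$. So $H_1^{-1}H_2$ and $X_1'^{-1}X'_2$ have the same simple spectrum, and $H_1^{-1}H_2=N_0^{-1}X_1'^{-1}X'_2N_0$ for some real $N_0$. Take $M_0=H_1N_0^{-1}X_1'^{-1}$.

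**Proof of (b).** Put $H=\Omega_{\mathcal V}^{-1}MX'N\Omega_{\mathcal U}^{-1}$. Then $\det H(z)=\kappa f(z)$ for some real $\kappa$, possibly zero. Write
$$H(z)=\begin{pmatrix}zI-D+\Delta(z)&v+zv'\\(u+zu')^\top&*\end{pmatrix}.$$
The assumption gives $\|\Delta(z)\|\le4L^{-6}$ for $|z|\le1$. The vectors $u,u',v,v'$ have norm at most $3L$, and
$$\operatorname{dist}(u,u^0+\mathcal U)\le2/L,\qquad\operatorname{dist}(v,v^0+\mathcal V)\le2/L.\tag{9}$$

Fix $i\in[n]$ and let $|z-d_i|\le5L^{-6}$. The principal submatrix of $H(z)$ on $[n]\setminus\{i\}$ is within $O(L^{-6})$ of $\operatorname{diag}(d_i-d_j)_{j\ne i}$. Its inverse has norm at most $2L^3$, and its determinant is $g'(d_i)(1+O(nL^{-3}))$.

Its Schur complement is a $2\times2$ matrix with top-left entry $z-d_i+\Delta_{ii}(z)+O(L^{-9})$. This entry changes sign on the interval, so it vanishes at some $z_i$. At that point the off-diagonal entries are $\tilde u_i=u_i+O(1/L)$ and $\tilde v_i=v_i+O(1/L)$. Consequently,
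$$\tilde u_i\tilde v_i\,(1+O(1/L))=-\kappa f(z_i)/g'(d_i).\tag{10}$$

Let $i_0=\lceil n/2\rceil$. We claim that
$$|f(z_i)/g'(d_i)|\le2\,|f(z_{i_0})/g'(d_{i_0})|\qquad\text{for all }i.$$
For type (i), $f=-L^{-4}g'$ and $g'(z_i)/g'(d_i)=1+O(nL^{-3})$. For type (ii), the eigenvalue bound gives $f(z_i)=f(0)(1+O(1/L))$, while $|g'(d_i)|=L^{-3(n-1)}(i-1)!\,(n-i)!$ is smallest at $i_0$. This proves the claim.

Since $i_0>3\ell$, (9) gives $|u_{i_0}|,|v_{i_0}|\le2/L$. By (10) and the claim, $|\tilde u_i\tilde v_i|=O(L^{-2})$ for every $i$.

By (9), the sum of $u$ over each clause is $1+O(1/L)$. So each clause contains an occurrence with $u_i\ge1/4$, and for this occurrence $v_i=O(1/L)$. Also by (9), there is $\zeta$ such that $v_i=1/2+s_i\zeta_{x(i)}+O(1/L)$ for all $i\le3\ell$. Each clause therefore contains an occurrence with $s_i\zeta_{x(i)}<0$. Declaring $x$ true exactly when $\zeta_x<0$ satisfies $\varphi$. ∎

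## 5 Auxiliary results

The first lemma is a singular value version of the dimension expansion of generic linear maps, for which see [16].

**Lemma 5.1.** *Let $G_1,G_2,G_3$ be independent $a\times b$ standard Gaussian matrices, with $0.99m\le a,b\le m$. There is an absolute $\gamma\in(0,1)$ such that, with high probability,*
$$\sigma_{\lceil3j/2\rceil}\big((G_1W,G_2W,G_3W)\big)\ge\gamma\sqrt m$$
*for all $1\le j\le m/100$ and all $W\in\mathbb R^{b\times j}$ with orthonormal columns.*

**Proof.** If the bound fails, there is $W'$ with $\lceil3j/2\rceil-1$ orthonormal columns such that $\|(I-W'W'^\top)G_tW\|<\gamma\sqrt m$ for all $t$. Replace $W$ and $W'$ by points of $\gamma$-nets for the operator norm. By (F2), there are at most $(3/\gamma)^{2.5mj}$ such pairs.

When $\max_t\|G_t\|\le3\sqrt m$, the new pair satisfies the same inequalities with $10\gamma$ in place of $\gamma$. Hence
$$\sum_{t\le3}\|(I-W'W'^\top)G_tW\|_F^2\le300\gamma^2mj.$$
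For a fixed pair, the left side is a $\chi^2$ variable with at least $2.9mj$ degrees of freedom. By (F3), the event has probability at most $(17\gamma)^{2.9mj}$. For small $\gamma$, the sum over all pairs and all $j$ tends to zero. ∎

**Lemma 5.2.** *Let $\Phi,\Psi,G$ be fixed $r\times r$ matrices and let $4j\le r$. Assume that $\sigma_{4j}(\Psi-\lambda I)\ge\tau>0$ for all real $\lambda$. If $Z$ is standard Gaussian, then*
$$\mathbb P(\|\Phi Z-Z\Psi+G\|_F\le\eta)\le(2\eta/\tau)^{rj}.$$

**Proof.** For a unit vector $v$, put $w(v)=\Psi v-\langle\Psi v,v\rangle v$. We construct unit vectors $v_1,\dots,v_j$ such that $\|w(v_i)\|\ge\tau/2$ and the $2j$ vectors $v_i,w(v_i)$ are mutually orthogonal.

Suppose $i<j$ vectors have been chosen. Let $\mathcal W$ be the orthogonal complement of all $v_h$, $\Psi v_h$, $\Psi^\top v_h$ and $\Psi^\top\Psi v_h$ with $h\le i$. Every unit vector of $\mathcal W$ meets the orthogonality requirements.

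Assume that all of them have $\|w(v)\|<\tau/2$. Choose orthonormal $x,y\in\mathcal W$ at which $\langle\Psi v,v\rangle$ attains its maximum $\lambda_+$ and minimum $\lambda_-$ on the unit sphere of $\mathcal W$. With $v_\pm=(x\pm y)/\sqrt2$,
$$\lambda_+-\lambda_-=\langle w(v_+),v_-\rangle+\langle w(v_-),v_+\rangle<\tau.$$
For $\lambda=(\lambda_++\lambda_-)/2$, we get $\|(\Psi-\lambda I)v\|<\tau$ on the unit sphere of $\mathcal W$. Since $\mathcal W$ has codimension at most $4i$, this gives $\sigma_{4i+1}(\Psi-\lambda I)<\tau$, a contradiction. So the construction continues.

Now condition on $Zv_1,\dots,Zv_j$. Each vector $(\Phi Z-Z\Psi+G)v_i$ is a fixed vector minus $Zw(v_i)$. Their $rj$ coordinates are independent Gaussians with standard deviation at least $\tau/2$. Each lies in $[-\eta,\eta]$ with probability at most $2\eta/\tau$. ∎
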